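\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vep}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf A Uniformly Sharp Sample Size Formula for Estimating Means of Poisson Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a formula for the number of samples needed to estimate a Poisson mean to absolute error $\vep_a$ or relative error $\vep_r$ with confidence $1-\delta$. Apart from rounding, it equals the minimum sample size over all estimators to within an additive term $O(1/\vep_a)$, uniformly in $\vep_r\in(0,1)$ and $\delta\in(0,1/2]$.
\end{abstract}

\section{Sample Size Formula}

Let $X_1,\dots,X_n$ be independent Poisson variables with unknown mean $\lambda$. Given $\vep_a>0$ and $\vep_r,\delta\in(0,1)$, we ask how large $n$ must be for some estimator $\wh\lambda$ to satisfy
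\begin{equation}\label{goal}
\Pr\{|\wh\lambda-\lambda|<\vep_a\ \text{ or }\ |\wh\lambda-\lambda|<\vep_r\lambda\}>1-\delta\qquad\text{for all }\lambda>0.
\end{equation}
Write $\vep=\vep_r$. Let $Q$ be the upper tail of the standard normal distribution, and define $z$ by $Q(z)=\delta/2$. The answer has two ingredients. For the first, put
\[
D(x,\theta)=x\ln\frac x\theta-x+\theta,\qquad L(a,b)=\frac{b-a}{\ln(b/a)},\qquad \rho(a,b)=\sqrt{2D(L(a,b),a)},
\]
so that $\rho^2/2$ is the Chernoff information between the Poisson laws with means $a$ and $b$. For $\phi$ in $I=\{\phi\in[0,1]:2\vep\phi<1\}$, let
\[
\rho_\phi=\rho\Big(1-2\vep\phi,\ 1+\frac{2\vep(1-\phi)}{1-\vep}\Big),\qquad \rho_*=\inf_{\phi\in I}\rho_\phi .
\]
The second ingredient is the power series of the Rogers--Ramanujan type continued fraction
\[
F(x)=\frac{x}{1-F(qx)}=\cfrac{x}{1-\cfrac{qx}{1-\cfrac{q^2x}{1-\cdots}}}\,,\qquad q=e^{-2\vep z^2}.
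\]
Let $x_*>0$ be the point at which this series sums to $1/2$, and set $p(\xi)=F(x_*q^\xi)$ for $\xi\ge0$. Our formula is
\[
N=\frac{\vep_r}{\vep_a}\times\sup_{\phi\in I}\frac{z^2-r_\phi}{\rho_\phi^2},\qquad\text{where } r_\phi=\ln\big[4(1-p(\phi))(1-p(1-\phi))\big].
\]

\begin{theorem}
If $\delta\le1/2$, an explicit nondecreasing function of $\sum_iX_i$ satisfies \eqref{goal} whenever
\begin{equation}\label{main}
n>N+\frac{10}{\vep_a}.
\end{equation}
For every $\delta\in(0,1)$, the same conclusion holds whenever
\begin{equation}\label{simple}
n>\min\Big\{\frac{\vep_r}{\vep_a}\times\frac{z^2}{\rho_*^2}+\frac4{\vep_a},\ \ \frac{\vep_r}{\vep_a}\times\frac{2\ln(2/\delta)}{\rho_*^2}\Big\},
\end{equation}
where $\rho_*^2$ may be replaced by its lower bound $\vep_r^2/(1-\vep_r)$.
\end{theorem}

\begin{theorem}
There is an absolute constant $c$ such that, for all $\vep_a>0$, $\vep_r\in(0,1)$ and $\delta\in(0,1/2]$, no estimator, even a randomized one, satisfies \eqref{goal} when
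\[
n<N-\frac c{\vep_a}.
\]
Moreover,
\begin{equation}\label{two}
0\le N-\frac{\vep_r}{\vep_a}\max\Big\{\frac{z^2-\ln(4x_*)}{\rho_0^2},\ \frac{z^2-\ln4}{\rho_*^2}\Big\}\le\frac c{\vep_a}.
\end{equation}
\end{theorem}

For comparison, we record what the sample mean can achieve. Let $g(s)=(1+s)\ln(1+s)-s$.

\begin{theorem}
The sample mean satisfies \eqref{goal} if $n>\frac{\vep_r}{\vep_a}\frac{z^2}{2g(\vep_r)}+\frac2{\vep_a}$. For $\delta\le1/2$, it violates \eqref{goal} if $n<\frac{\vep_r}{\vep_a}\frac{z^2-\ln4}{2g(\vep_r)}-\frac4{\vep_a}$.
\end{theorem}

Chen \cite{Chen08} proved that the sample mean satisfies \eqref{goal} for $n>\frac{\vep_r}{\vep_a}\frac{\ln(2/\delta)}{g(\vep_r)}$. Since $g(\vep)<\vep^2/2$, the bound \eqref{simple} is always less than $1-\vep_r$ times Chen's. For $\vep_a=\vep_r=0.1$ and $\delta=0.05$, it lowers the sample size from $762$ to at most $386$. Theorem 3 shows that the constant $\rho_*^2/2$ cannot be reached with the sample mean as $\delta\to0$.

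Theorems 1 and 2 determine the least possible value of $n\vep_a$, the absolute tolerance measured in Poisson counts, up to rounding and an absolute constant. We have not computed $c$. As $\vep_r\to0$, the continued fraction describes a transition at $z^2\asymp1/\vep_r$. There it changes $N$ by order $1/(\vep_a\vep_r)$, far more than the error term. A second transition occurs at $z^2\sim4\ln2/\vep_r^2$, where the second term of the maximum in \eqref{two} overtakes the first.

The exact sample size of the sample mean can be found numerically \cite{Chen07}, as can shortest fixed-width intervals for a bounded parameter \cite{BC}. Sequential schemes, which we do not consider, are given in \cite{ChenM,Huber}. Our proofs rest on the Poisson tail inequality of Harremo\"es and Tusn\'ady \cite{HT} and Short \cite{Short}, and Theorem 3 is simply that inequality combined with the monotonicity argument of \cite{Chen08}. We also borrow several ideas. Biasing an estimator to suit a relative error criterion appears in \cite{FHR}. Near-optimal estimators are derived from two-point affinities in \cite{JN}. Minimax rules built on chains of abutting intervals were found for a bounded normal mean by Zeytinoglu and Mintz \cite{ZM}. The link between recursions such as \eqref{chain} and continued fractions is Wall's theory of chain sequences \cite{Wall}. To our knowledge, the formula $N$ and its uniform optimality are new.

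\section{Proof of Theorem 1}

Put $t=n\vep_a/\vep$, $\mu=\lambda\vep/\vep_a$, $T=N\vep_a/\vep$ and $\kappa=\vep z^2$. Then $K=\sum_iX_i$ is Poisson with mean $t\mu$, and $\mu$ must be estimated with error less than $w(\mu)=\vep\max(1,\mu)$. Let
\[
G(x,\theta)=\operatorname{sgn}(x-\theta)\sqrt{2D(x,\theta)},
\]
which increases in $x\ge0$ and decreases in $\theta>0$. We begin with a series of lemmas.

\begin{lemma}\label{tail}
Let $K$ be Poisson with mean $\theta$. For integers $k\ge0$,
\[
\Pr\{K>k\}\le Q(G(k,\theta))\le\Pr\{K\ge k\}.
\]
For real $x\ge0$, $\Pr\{K\ge x+1\}\le Q(G(x,\theta))$ and $\Pr\{K\le x-1\}\le Q(-G(x,\theta))$.
\end{lemma}

\begin{proof}
The first statement is the result of \cite[Theorem 8]{HT} and \cite{Short}. It is also the Poisson limit of the binomial inequality in \cite{ZS}. The second follows by taking $k=\lceil x\rceil$ and $k=\lfloor x\rfloor$.
\end{proof}

\begin{lemma}\label{rho}
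Let $0<a<b$, $L=L(a,b)$, $\rho=\rho(a,b)$ and $f(s)=sa+(1-s)b-a^sb^{1-s}$. Then $G(L,a)=-G(L,b)=\rho$, $\rho(ta,tb)=\sqrt t\,\rho$, and
\begin{equation}\label{cher}
\rho^2=2\max_{0\le s\le1}f(s)=(\sqrt b-\sqrt a)^2+2D(L,\sqrt{ab}),
\end{equation}
with the maximum at $s=\ln(b/L)/\ln(b/a)\le1/2$. Furthermore,
\begin{equation}\label{rb}
\frac{\vep^2}{1-\vep}\le\rho_*^2\le\frac{2\vep^2}{1-\vep},\qquad\text{and}\qquad \rho_\phi^2\le\frac{\vep^2}{1-2\vep}\ \text{ if }\vep<\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
Use $D(L,a)=D(L,b)$, the inequalities $\sqrt{ab}\le L\le(a+b)/2$, and the identity
\[
sD(L,a)+(1-s)D(L,b)=f(s)+D(L,a^sb^{1-s}).
\]
With the homogeneity of $D$, these give everything up to \eqref{cher}. As $f$ is concave and nonnegative, $\max f\le2f(1/2)$. So $\rho^2$ lies between $(\sqrt b-\sqrt a)^2$ and twice that number. The pair defining $\rho_\phi$ has $(1-\vep)b=a+\vep$, whence
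\begin{equation}\label{hell}
(1-\vep)(\sqrt b-\sqrt a)^2=\vep^2+\big((1-\vep)\sqrt b-\sqrt a\big)^2=\vep^2+\frac{\vep^4(2\phi-1)^2}{((1-\vep)\sqrt b+\sqrt a)^2}.
\end{equation}
This gives the bounds on $\rho_*$. Finally, for $0<1-2\vep\le a\le1$,
\[
\rho_\phi\le\frac{L-a}{\sqrt a}\le\frac{b-a}{2\sqrt a}=\frac{\vep(1+a)}{2(1-\vep)\sqrt a}\le\frac{\vep}{\sqrt{1-2\vep}}.\qedhere
\]
\end{proof}

Call a pair $0<a<b$ \emph{adjacent} if $a+w(a)=b-w(b)$. Put $\sigma=(1+\vep)/(1-\vep)$. Define $\xi(\mu)=(\mu-1)/(2\vep)$ for $\mu\le1$. For $\mu\ge1$, define $\xi$ by linear interpolation of $\xi(\sigma^i)=i$, $i=0,1,\dots$. Then $\xi(b)=\xi(a)+1$ for adjacent pairs. We attach two numbers $\phi$ and $j$ to each adjacent pair:
\[
\begin{array}{lll}
\text{left pair }(b<1):&\phi=1,&j=-\xi(b);\\
\text{middle pair }(a\le1\le b):&\phi=-\xi(a),&j=0;\\
\text{right pair }(a>1):&\phi=0,&j=\xi(a).
\end{array}
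\]
The middle pairs are those defining $\rho_\phi$. We also write $\omega=\sqrt b/(\sqrt a+\sqrt b)>1/2$.

\begin{lemma}\label{grow}
Every adjacent pair satisfies $\rho(a,b)\ge\rho_\phi(1+\vep j)$. Left and middle pairs satisfy
\[
\rho(a,b)\ge\rho_\phi(1+2\omega\vep j)\qquad\text{and}\qquad\rho(a,b)\ge2\omega\vep(1+\vep j).
\]
\end{lemma}

\begin{proof}
A right pair has $\rho=\rho_0\sqrt a$ and $a\ge\sigma^j\ge e^{2\vep j}$. For the other pairs it suffices to prove the displayed inequalities. By \eqref{cher}, $\rho\ge\omega(b-a)/\sqrt b$. This equals $\omega\vep(1+b)/\sqrt b$ for a middle pair and $2\omega\vep/\sqrt{1-2\vep j}$ for a left pair, which proves the second inequality.

The first inequality is trivial for middle pairs. For a left pair, put $m=b-\vep$ and $y=2\vep/b$. Then
\[
m\rho^2=8\vep^2\max_{0<s\le1/2}\Big(1-\frac y2\Big)\sum_{k\ge2}c_ky^{k-2},\qquad c_k=\frac{s(1-s)\cdots(k-1-s)}{k!}.
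\]
Since $c_{k+1}/c_k=(k-s)/(k+1)\ge1/2$, the product is a power series in $y$ with nonnegative coefficients. Thus $m\rho^2$ is nonincreasing in $b$. With $m_0=1-\vep$, we obtain
\[
\frac{\rho}{\rho_1}\ge\sqrt{\frac{m_0}m}\ge1+\frac{m_0-m}{m_0+m}=1+\frac{2\vep j}{1+a}\ge1+2\omega\vep j,
\]
because $a\le\sqrt{a/b}$.
\end{proof}

\begin{lemma}\label{trade}
For $x>0$, $\partial G(x,\theta)/\partial x\le\min(x,\theta)^{-1/2}$. For $0<A<B$, the curve $U=G(x,A)$, $V=-G(x,B)$ passes through the point $U=V=\rho(A,B)$ and satisfies $\sqrt{A/B}\le-dV/dU\le1$.
\end{lemma}

\begin{proof}
Taylor's formula in the variable $\ln\theta$ gives $D(x,\theta)=\ln^2(x/\theta)\int_0^1(1-s)x^{1-s}\theta^s\,ds$. Since $\partial D/\partial x=\ln(x/\theta)$,
\[
\frac{\partial G}{\partial x}=\Big[2\int_0^1(1-s)x^{1-s}\theta^s\,ds\Big]^{-1/2}.
\]
Both derivative bounds follow. The stated point corresponds to $x=L(A,B)$.
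\end{proof}

For $u,v>0$, let $x_+(\theta,u)$ solve $G(x,\theta)=u$. Let $x_-(\theta,v)$ solve $G(x,\theta)=-v$ when a solution exists.

\begin{lemma}\label{gap}
Suppose that $\max\{(u+v)/2,\ (1-\omega)u+\omega v\}\le\sqrt{t_0}\,\rho(a,b)$. Then for $t\ge t_0$, the root $x_-(tb,v)$ exists and
\[
x_-(tb,v)-x_+(ta,u)\ge(t-t_0)S,\qquad S=\max\Big\{\sqrt{ab}-a,\ \frac{b-a}2-\frac{v^2}{4t_0}\Big\}.
\]
\end{lemma}

\begin{proof}
Denote the left side by $\gamma(t)$, and put $A=t_0a$, $B=t_0b$, $h=\rho(A,B)$. Consider the point of the curve in Lemma \ref{trade} with $U=u$. It has $V\ge2h-u$ if $u\ge h$, and $V\ge h+\sqrt{a/b}\,(h-u)$ otherwise. In both cases $V\ge v$. Hence $x=x_-(B,v)$ exists and $x\ge x_+(A,u)\ge A$. In particular $v^2\le2B$, so the root also exists for $t>t_0$.

As $D$ is jointly convex, $x_+$ is concave and $x_-$ is convex in $\theta$. Thus $\gamma(t)\ge(t-t_0)\gamma'(t_0)$. Implicit differentiation gives $\theta\,\partial x_\pm/\partial\theta=L(x_\pm,\theta)$, so
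\[
t_0\gamma'(t_0)\ge\sqrt{xB}-\frac{x+A}2=\frac{B-A-(\sqrt B-\sqrt x)^2}2 .
\]
The last square is at most $(\sqrt B-\sqrt A)^2$, and also at most $D(x,B)=v^2/2$.
\end{proof}

Our estimator is a lower confidence limit plus the tolerance.

\begin{lemma}\label{est}
Let $u,v$ be positive continuous functions on $[0,\infty)$, with $u$ nondecreasing and $Q(u)+Q(v)\le\delta$. Suppose that
\[
\Gamma:=\inf\{x_-(tb,v(b))-x_+(ta,u(a)):(a,b)\text{ adjacent}\}>2.
\]
Let $\ell=0$ if $K\le1$, and let $\ell$ solve $G(K-1,t\ell)=u(\ell)$ otherwise. Put $\wh\mu=\ell+w(\ell)$. Then $\wh\lambda=\wh\mu\,\vep_a/\vep$ satisfies \eqref{goal}.

If $u=v=\sqrt{2\ln(2/\delta)}$, then $\Gamma>0$ suffices, provided that we take $\ell=0$ for $K=0$ and $G(K,t\ell)=u$ otherwise.
\end{lemma}

\begin{proof}
The function $y(\mu)=x_+(t\mu,u(\mu))$ increases strictly and continuously from $y(0):=0$ to infinity. The event $\wh\mu\ge\mu+w(\mu)$ is $K\ge y(\mu)+1$. By Lemma \ref{tail}, it has probability at most $Q(u(\mu))$.

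The event $\wh\mu\le\mu-w(\mu)$ is empty unless $\mu-w(\mu)=a+w(a)$ for some $a\ge0$, and then it is $K\le y(a)+1$. We have $y(a)+2<x_-(t\mu,v(\mu))$, by hypothesis if $a>0$ and by continuity if $a=0$. So this event has probability at most $Q(-G(y(a)+2,t\mu))<Q(v(\mu))$.

In the variant, the two events are $K\ge y(\mu)$ and $K\le y(a)$. The Chernoff bound $e^{-D}$ \cite{Chernoff} shows that their probabilities are at most $\delta/2$ and less than $\delta/2$, respectively.
\end{proof}

The next two lemmas determine how $\delta$ is shared between the two tails.

\begin{lemma}\label{cf}
The point $x_*$ exists, $p(\xi)\le q^\xi/2$, $r_0=r_1=\ln(4x_*)$, and
\begin{equation}\label{chain}
4p(\xi)\big(1-p(\xi+1)\big)=e^{r_0-2\kappa\xi}.
\end{equation}
The function $\Delta(\xi)=-z^{-1}\ln[4p(\xi)(1-p(\xi))]$ vanishes at $0$, is nondecreasing, and has Lipschitz constant $2\vep z$. Moreover,
\[
\ln(2-q)\le r_0\le\min(\ln2,\sqrt{2\kappa}),\qquad r_0\le r_\phi\le\min(\ln4,2\sqrt\kappa).
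\]
\end{lemma}

\begin{proof}
By $F(x)=x+F(x)F(qx)$, the coefficients of $F$ are nonnegative and bounded by the Catalan numbers. Hence $F(x)\ge x$ and $F(1/4)\le1/2$. By monotone convergence there is a largest $x_*$ with $F(x_*)\le1/2$. Then $F(x_*/q)=(x_*/q)\sum_{k\ge0}F(x_*)^k$ is finite, so $F$ is continuous at $x_*$ and $F(x_*)=1/2$.

Nonnegativity of the coefficients shows that $p$ is decreasing and convex, with $p(\xi)\le q^\xi/2$. The functional equation gives $e^{r_0}=2(1-p(1))=4x_*$ and \eqref{chain}. The function $\ln(1-p)$ is concave. Hence $r_\phi\ge r_0$, and
\[
z\Delta(\xi)-2\kappa\xi=\ln(1-p(\xi+1))-\ln(1-p(\xi))-r_0
\]
is nonincreasing. As $p$ decreases from $1/2$, the claims about $\Delta$ follow. Finally, $(1-2p(\xi))^2=1-e^{-z\Delta(\xi)}\le2\kappa\xi$, so $\ln[2(1-p(\xi))]\le\min(\ln2,\sqrt{2\kappa\xi})$. This gives the upper bounds on $r_0$ and $r_\phi$.
\end{proof}

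\begin{lemma}\label{normal}
For $d\ge0$, let $\beta(d)\ge0$ solve $Q(z-\beta)+Q(z+\beta+d)=\delta$, and let $\bar\beta(d)=z^{-1}\ln(1+\sqrt{1-e^{-zd}})$. Then $\beta$ is continuous and increasing, $\beta(0)=0$, $\beta\le\bar\beta$, and
\[
\bar\beta'(d)-\beta'(d)\le\frac1{4z^2}\qquad(d>0).
\]
If $u,v\ge0$ and $Q(u)+Q(v)\le\delta$, then $e^{z(z-u)}+e^{z(z-v)}\le2$.
\end{lemma}

\begin{proof}
The left side of the equation for $\beta$ increases strictly in $\beta\ge0$, from at most $\delta$ to $1$. So $\beta(d)$ is well defined and continuous, with $\beta(0)=0$. The function $\bar\beta$ solves $e^{z\bar\beta}+e^{-z(\bar\beta+d)}=2$. With $f(s)=1/(e^s-1)$, differentiation gives
\[
\beta'=f\big((2\beta+d)(z+d/2)\big),\qquad\bar\beta'=f\big((2\bar\beta+d)z\big).
\]
Thus $\beta'<\bar\beta'$ wherever $d>0$ and $\beta\ge\bar\beta$, which forces $\beta\le\bar\beta$. Put $2y=(2\bar\beta+d)z$, so that $zd=2\ln\cosh y\le2(\cosh y-1)$. Since $f$ is decreasing and convex,
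\[
\bar\beta'-\beta'\le f(2y)-f\Big(2y+\frac{yd}z\Big)\le\frac{yd}{4z\sinh^2y}\le\frac{y}{2z^2(1+\cosh y)}\le\frac{y}{z^2(4+y^2)}\le\frac1{4z^2}.
\]
For the last claim, we may assume that $v<z$. Convexity of $Q$ on $[0,\infty)$ gives $d=u+v-2z\ge0$. Then $z-v\le\beta(d)\le\bar\beta(d)$. The claim follows because $e^{zs}+e^{-z(s+d)}$ increases in $s\ge0$.
\end{proof}

We now prove the theorem by checking the hypothesis of Lemma \ref{est}. There are three cases.

\medskip
Case (i): $n$ satisfies \eqref{simple};

Case (ii): $n$ satisfies \eqref{main} and $\vep>1/5$;

Case (iii): $n$ satisfies \eqref{main} and $\vep\le1/5$.
\medskip

In Case (i), take $u=v$ constant and $t_0=u^2/\rho_*^2$. By Lemma \ref{grow}, Lemma \ref{gap} applies to every adjacent pair. Such a pair has $b-a\ge\vep(1+b)$ and $b>\vep/(1-\vep)$, so \eqref{rb} gives
\[
S\ge\frac{b-a}2-\frac{\rho_*^2}4\ge\frac\vep2 .
\]
With $u=z$, the first bound in \eqref{simple} yields $\Gamma>2$. With $u=\sqrt{2\ln(2/\delta)}$, the second yields $\Gamma>0$.

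\medskip
In Case (ii), the inequality $r_\phi\le\ln4$ and \eqref{rb} give $\vep z^2/\rho_*^2\le\vep T+4\ln4<\vep T+6$. So \eqref{main} implies \eqref{simple}.

\medskip
In Case (iii), we have $z^2>0.45$ because $\delta\le1/2$. Hence $r_\phi\ge\ln(2-e^{-0.9\vep})\ge\ln(1+0.8\vep)\ge\vep/2$. Let $\eta=2z^2/(2z^2+r_0)$. Writing $d=\Delta(|\xi(\mu)|)$, define
\[
(u(\mu),v(\mu))=\begin{cases}\big(z-\eta\beta(d),\ z+\eta\beta(d)+\eta d\big),&\mu\le1,\\ \big(z+\eta\beta(d)+\eta d,\ z-\eta\beta(d)\big),&\mu\ge1.\end{cases}
\]
These functions are continuous, and $u$ is nondecreasing. Since $Q(z-\beta)<1/2$, they are positive, and convexity of $Q$ gives $Q(u)+Q(v)\le\delta$.

Fix an adjacent pair, abbreviate $u=u(a)$ and $v=v(b)$, and put
\[
H=z-\frac{\eta(r_\phi-\vep/2)}{2z}\le z.
\]
We claim that
\begin{equation}\label{sum}
u+v\le2H(1+\vep j).
\end{equation}
Observe that $z\bar\beta(\Delta(\xi))=\ln[2(1-p(\xi))]$ and $z\bar\beta(\Delta(\xi))+z\Delta(\xi)=-\ln[2p(\xi)]$. By Lemmas \ref{cf} and \ref{normal}, the function $\bar\beta(\Delta(\xi))-\beta(\Delta(\xi))$ starts at $0$ and grows at rate at most $\vep/(2z)$. For a middle pair, therefore,
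\[
u+v=2z-\eta\big[\beta(\Delta(\phi))+\beta(\Delta(1-\phi))\big]\le2H.
\]
For a left or right pair, \eqref{chain} gives
\[
u+v=2z+\eta\big[\Delta(j)+\beta(\Delta(j))-\beta(\Delta(j+1))\big]\le2z+\frac\eta z\Big(2\kappa j-r_0+\frac\vep2\Big)=2H+2\eta z\vep j,
\]
and here $H\ge z-\eta r_0/(2z)=\eta z$. This proves \eqref{sum}, and in particular $H>0$.

Next set
\[
\tau=\max(0,1-u/H),\qquad\sqrt{t_0}=H\Big(\frac{1-\tau}{\rho_\phi}+\frac\tau\vep\Big)\ge\frac H{\rho_\phi}.
\]
By \eqref{sum} and Lemma \ref{grow}, $(u+v)/2\le\sqrt{t_0}\,\rho(a,b)$. A right pair has $u\ge v$, so $(1-\omega)u+\omega v\le(u+v)/2$. For the other pairs, Lemma \ref{grow} gives
\begin{align*}
(1-\omega)u+\omega v&=\omega(u+v)-(2\omega-1)u\\
&\le H\big[(1-\tau)(1+2\omega\vep j)+2\tau\omega(1+\vep j)\big]\le\sqrt{t_0}\,\rho(a,b).
\end{align*}
Thus Lemma \ref{gap} applies, and it remains to bound $t_0$ and $S$.

Since $1-\eta\le r_0/(2z^2)$, Lemma \ref{cf} yields
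\[
H^2\le z^2-r_\phi+\frac\vep2+\frac{r_0r_\phi}{2z^2}+\frac{r_\phi^2}{4z^2}\le z^2-r_\phi+3\vep .
\]
Also $H^2\tau\le\ln2$, because $H\le z$ and $u\ge z-(\ln2)/z$. By convexity of the square and \eqref{rb},
\[
\vep t_0\le\frac{\vep H^2}{\rho_\phi^2}+\frac{H^2\tau}\vep\Big(1-\frac{\vep^2}{\rho_\phi^2}\Big)\le\vep T+3+2\ln2<\vep T+5 .
\]
Middle and right pairs have $b/a\le5/3$, so $S\ge(b-a)/(1+\sqrt{b/a})>0.8\vep$. A left pair has $1+\vep j<3/2-\vep$, so \eqref{sum} and \eqref{rb} give
\[
S\ge\vep-\frac{v^2}{4t_0}\ge\vep-\frac{\vep^2(3/2-\vep)^2}{1-2\vep}>0.4\vep .
\]
Consequently $\Gamma\ge0.4(\vep t-\vep T-5)>2$ under \eqref{main}. Theorem 1 is proved.

\section{Proof of Theorem 2}

In this section $\delta\le1/2$, and all implied constants are absolute. Put
\[
T_1=\frac{z^2-r_0}{\rho_0^2},\qquad T_2=\frac{z^2-\ln4}{\rho_*^2},\qquad\nu=\vep^2z^2 .
\]
Define $z_1\ge0$ by $Q(z_1)=\delta$. Since $e^{s^2/2}Q(s)$ is decreasing, $z_1^2\ge z^2-\ln4$.

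Call a real number $t>0$ \emph{feasible} if some randomized estimator $\wh\theta$, based on one Poisson variable $K$ with mean $\theta$, satisfies $\Pr\{|\wh\theta-\theta|\ge\vep\max(t,\theta)\}\le\delta$ for all $\theta>0$. As before, we write $\mu=\theta/t$ and $\wh\mu=\wh\theta/t$. Since $\sum_iX_i$ is sufficient, \eqref{goal} implies that $n\vep_a/\vep$ is feasible. Any number larger than a feasible one is feasible. For an adjacent pair, $\wh\mu$ yields the test that decides for $b$ when $\wh\mu\ge a+w(a)$.

\begin{lemma}\label{np}
Suppose that a test between Poisson means $A<B$ has error probability at most $Q(u)$ under $A$ and at most $Q(v)$ under $B$. Then some integer $k\ge0$ satisfies $u\le G(k+1,A)$ and, if $k\ge1$, also $v\le-G(k-1,B)$.
\end{lemma}

\begin{proof}
The Neyman--Pearson test of level $Q(u)$ decides for $B$ when $K>k$ and for $A$ when $K<k$, for some $k\ge0$. Thus $\Pr_A\{K\ge k+1\}\le Q(u)$ and $\Pr_B\{K\le k-1\}\le Q(v)$. Apply Lemma \ref{tail}.
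\end{proof}

\begin{lemma}\label{pair}
Every feasible $t$ satisfies $t\ge T_2-O(1/\vep)$.
\end{lemma}

\begin{proof}
Along the middle pairs, $y=\ln(b/a)$ decreases in $a$, and it is at most $2\vep/(1-\vep)$ at $a=1$. With $s$ and $L$ as in Lemma \ref{rho}, the derivative of $\rho^2/2$ with respect to $a$ along these pairs is
\[
s(1-L/a)+\frac{(1-s)(1-L/b)}{1-\vep}.
\]
If $y\ge1$, then $s\ge y^{-1}\ln\frac2{1+e^{-1}}\ge\frac1{3y}$ and $L/a-1\ge e^{y/2}-1\ge y^2/8$. The derivative is therefore negative for $y>24/(1-\vep)$, and $\rho_*$ is attained at a pair with $y\le24/(1-\vep)$. If $\vep\le1/4$, all middle pairs have $y\le4\vep$. In either case, \eqref{rb} shows that $y=O(\rho_*^2/\vep)$ at a minimizing pair.

Fix this pair. After increasing $t$ by $1/\vep$, we may assume that $\vep t\ge1$. Put $A=ta$, $B=tb$ and $x=L(A,B)$. Then $B-x\ge(B-A)/2\ge1$. Apply Lemma \ref{np} with $u=v=z_1$. If $k\le x$, then
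\[
z_1^2/2\le D(x+1,A)\le D(x,A)+y .
\]
If $k>x$, put $x'=\max(x-1,0)$. Then
\[
z_1^2/2\le D(x',B)\le D(x,B)+y+\int_{x'}^x\ln\frac xs\,ds .
\]
The integral is at most $\min(1,1/x)\le2\ln(1+1/x)\le2y$. In both cases $z^2-\ln4\le t\rho_*^2+6y$, which proves the lemma.
\end{proof}

\begin{lemma}\label{expand}
For small $\vep$, uniformly in $\phi\in[0,1]$,
\[
\rho_\phi^2=\rho_*^2\big[1+\vep^2(\phi-\tfrac12)^2+O(\vep^3)\big].
\]
Adjacent pairs with integer $\xi(a)$ and $j\le1/(8\vep)$ satisfy $\rho(a,b)=\rho_0[1+\vep j+O(\vep^2j^2+\vep^3)]$.
\end{lemma}

\begin{proof}
For small $y=\ln(b/a)$, we have $L/\sqrt{ab}=1+y^2/24+O(y^4)$. So \eqref{cher} gives
\[
\rho^2=(\sqrt b-\sqrt a)^2\big[1+y^2/144+O(y^4)\big].
\]
For middle pairs $y=2\vep+O(\vep^2)$, and the first claim follows from \eqref{hell}. If $a\ge1$, the second claim follows from $\rho=\rho_0\sigma^{j/2}$. If $b\le1$, put $m=1-\vep-2\vep j$. The display then gives $\rho=\vep m^{-1/2}[1+5\vep^2/(36m^2)+O(\vep^4)]$. Divide by the value at $j=0$, which is $\rho_1=\rho_0(1+O(\vep^3))$.
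\end{proof}

The second lower bound uses a whole chain of adjacent pairs through $\mu=1$.

\begin{lemma}\label{long}
There is an absolute $\vep_0>0$ such that, for $\vep\le\vep_0$ and $\nu\le8$, every feasible $t$ satisfies $t\ge T_1-O(1/\vep)$.
\end{lemma}

\begin{proof}
Let $M$ be an absolute constant to be chosen, and define $t$ by
\[
\sqrt t\,\rho_0=h:=z-\frac{r_0/2+M\vep}z .
\]
Then $t\ge T_1-2M/\vep$, so it suffices to show that $t$ is not feasible. Since $r_0\le z\sqrt{2\vep}$, we have $z/2\le h\le z$ once $\vep$ is small in terms of $M$. Thus $t^{-1/2}=O(\vep/z)$. Neither this implied constant nor those below depend on $M$.

Suppose that $t$ is feasible. For $\mu\ge1/2$, define $u(\mu),v(\mu)\ge0$ by
\[
Q(u(\mu))=\Pr\{\wh\mu\ge\mu+w(\mu)\},\qquad Q(v(\mu))=\Pr\{\wh\mu\le\mu-w(\mu)\}.
\]
They are finite, because $\mu$ has adjacent points on both sides and all Poisson laws have the same support. Set $\pi^+=\frac12e^{z(z-u)}$ and $\pi^-=\frac12e^{z(z-v)}$. By Lemma \ref{normal}, $\pi^++\pi^-\le1$. In particular, $v\ge z-(\ln2)/z$.

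Take an adjacent pair with integer $\xi(a)$ and $j\le J=\lfloor1/(8\vep)\rfloor$. It lies in $[1/2,2]$. Apply Lemma \ref{np} with $u(a)$ and $v(b)$. The resulting integer satisfies $ta-1\le k\le tb+1$. Put $U=G(k,ta)$, $V=-G(k,tb)$ and $h'=\sqrt t\,\rho(a,b)$. Lemma \ref{trade} gives
\[
u(a)\le U+O(\vep/z),\qquad v(b)\le V+O(\vep/z),
\]
\[
U+V\le2h'+(\sqrt{b/a}-1)\max(0,h'-V).
\]
By Lemma \ref{expand} and $\nu\le8$, we have $h'\le h+z\vep j+O(z\vep^2j^2+\vep/z)$. Hence $h'-V\le O(z\vep j+1/z)$. Since $\sqrt{b/a}-1=O(\vep)$ and $j\le j^2$, there is an absolute $C$ with
\[
z\big(u(a)+v(b)\big)\le2zh+2\kappa j+2C(\vep+\nu j^2).
\]
If $\pi^+(1)\le1/2$, put $\pi_j=\pi^+(\sigma^j)$ for $0\le j\le J+1$. Otherwise put $\pi_j=\pi^-(1-2\vep j)$ for these $j$. Set $\pi_j=0$ for $j>J+1$. In either case $\pi_0\le1/2$, and the last inequality together with \eqref{chain} gives
\begin{equation}\label{prod}
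\frac{\pi_j}{p(j)}\cdot\frac{1-\pi_{j+1}}{1-p(j+1)}\ge e^{2(M-C)\vep-2C\nu j^2},\qquad0\le j\le J.
\end{equation}

Choose positive weights $m_0,m_1,\dots$ with sum $1$ and $m_j/m_{j-1}=p(j)/(1-p(j))$. This is possible because the ratio is at most $e^{-2\kappa j}$. The same bound gives $2\kappa jm_j\le m_{j-1}-m_j$. Multiplying by $j$ and summing, we find $\sum_jj^2m_j\le1/(2\kappa)$. Therefore
\[
\nu\sum_jj^2m_j\le\frac\vep2,\qquad\sum_{j>J}m_j\le\frac{32\vep}{z^2}\le72\vep .
\]
Since $m_j/p(j)=m_{j-1}/(1-p(j))=m_{j-1}+m_j$ for $j\ge1$,
\[
\sum_{j\ge0}m_j\Big[\frac{\pi_j}{p(j)}+\frac{1-\pi_{j+1}}{1-p(j+1)}\Big]=2m_0\pi_0+\sum_{j\ge1}(m_{j-1}+m_j)\le2 .
\]
The arithmetic--geometric mean inequality and \eqref{prod} now yield
\[
1\ge e^{(M-C)\vep}\sum_{j\le J}m_je^{-C\nu j^2}\ge e^{(M-C)\vep}\big[1-(C/2+72)\vep\big].
\]
This is false for $M=2C+73$ and sufficiently small $\vep$.
\end{proof}

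We can now finish the proof of the theorem. Put $R_\phi=(z^2-r_\phi)/\rho_\phi^2$, so that $T=\sup_\phi R_\phi\ge\max(T_1,T_2)$. Fix $\phi\in I$ and let $\psi=\min(\phi,1-\phi)$. Lemma \ref{cf} gives
\begin{equation}\label{rlow}
r_\phi\ge\ln4+2\ln(1-q^\psi/2)\ge\ln4-2e^{-2\kappa\psi}.
\end{equation}
Decreasing $\vep_0$ if necessary, we bound $R_\phi$ in four cases.

\medskip
Case (i): $\vep>\vep_0$;

Case (ii): $\vep\le\vep_0$ and $\nu\psi\ge1/2$;

Case (iii): $\vep\le\vep_0$, $\nu\psi<1/2$ and $\nu>8$;

Case (iv): $\vep\le\vep_0$, $\nu\psi<1/2$ and $\nu\le8$.
\medskip

In Case (i), $R_\phi\le z^2/\rho_*^2\le T_2+(\ln4)/(\vep_0\vep)$.

In Case (ii), \eqref{rlow} gives $r_\phi\ge\ln4-2e^{-1/\vep}\ge\ln4-2\vep$. Also $z^2\ge\vep^{-2}>\ln4$. Hence $R_\phi\le T_2+2/\vep$.

In Case (iii), $\psi<1/16$, so Lemma \ref{expand} gives $\rho_*^2/\rho_\phi^2\le1-0.18\vep^2$. Thus $R_\phi\le(z^2-0.18\nu)/\rho_*^2\le T_2$.

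In Case (iv), Lemma \ref{expand} gives $\rho_0^2R_\phi\le z^2-r_\phi+\nu\psi+O(\vep)$. If $\kappa\psi\le2$, we use $\nu\psi\le2\vep$ and $r_\phi\ge r_0$. If $\kappa\psi>2$, then \eqref{rlow} gives $r_\phi>\ln2+1/2>r_0+\nu\psi$. Either way, $R_\phi\le T_1+O(1/\vep)$.

\medskip
Taking the supremum over $\phi$ proves \eqref{two}. Moreover, Lemma \ref{pair} in the first three cases and Lemma \ref{long} in the fourth show that every feasible $t$ satisfies $t\ge R_\phi-O(1/\vep)$, uniformly in $\phi$. Hence $t\ge T-O(1/\vep)$, and Theorem 2 is proved.

\section{Proof of Theorem 3}

We have $D(\theta+s\theta,\theta)=\theta g(s)$. The function $g$ is convex with $g(0)=0$, and $g(s)/s^2=\int_0^1\frac{1-y}{1+sy}\,dy$ is decreasing in $s\ge-1$.

For the first assertion, put $\theta=n\lambda$, $\vep'=\vep-1/t>0$ and $W=\vep'\max(t,\theta)$. The sample mean fails only if $|K-\theta|\ge W+1$. The properties of $g$ give
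\[
D(\theta+W,\theta)\ge tg(\vep')\ge t\Big(1-\frac1{\vep t}\Big)^2g(\vep)\ge\Big(t-\frac2\vep\Big)g(\vep)>\frac{z^2}2 .
\]
The lower tail is empty if $W\ge\theta$. Otherwise $D(\theta-W,\theta)\ge D(\theta+W,\theta)$. By Lemma \ref{tail}, each tail has probability less than $\delta/2$.

For the second assertion, suppose that the sample mean satisfies \eqref{goal}, and take $\theta=\max(t,1/\vep)$. By Lemma \ref{tail},
\[
\delta>\Pr\{K\ge(1+\vep)\theta\}\ge Q\big(G((1+\vep)\theta+1,\theta)\big).
\]
It follows that
\[
z^2-\ln4\le z_1^2\le2\theta g\Big(\vep+\frac1\theta\Big)\le2\theta\Big(1+\frac1{\vep\theta}\Big)^2g(\vep)\le2\Big(t+\frac4\vep\Big)g(\vep),
\]
which is the required bound on $n$. Theorem 3 is proved.

\end{document}
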